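# One A/B Test for Every Width: Optimal Average Treatment Effect Estimation without a Target Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study A/B tests that report a confidence interval (CI) for the average treatment effect (ATE) when the required width $\epsilon$ is not known in advance. Existing policies minimize the expected sample size, as the error probability $\delta\to0$, by solving a non-convex max-min problem that depends on $\epsilon$. We ask whether one assignment rule can be optimal for all widths at once. For this, the optimal sample counts of both treatments must grow as $\epsilon$ shrinks, and we give examples where they do not. We prove that they do grow for Poisson outcomes at every width, for all non-degenerate distributions on $[0,1]$ at every width up to $1/5$, and for every regular single-parameter exponential family at small widths. In these settings a greedy policy, which neither knows $\epsilon$ nor solves the max-min problem, is asymptotically optimal for all such widths simultaneously. We need no quasi-concavity assumption, and we show that the one used in earlier work is false for Bernoulli outcomes. Finally, an optimal assignment rule can do without $\epsilon$ or without $\delta$, but not without both. For Bernoulli outcomes and small widths, ignoring both costs a sharp worst-case factor of $3/2$, attained by two-to-one allocation.

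## 1. Introduction

An experimenter who starts an A/B test often does not know how precise its answer must be. Budgets change, and an effect that turns out to be large can be reported with a wider interval than one close to the cost of deployment. Confidence sequences keep the reported interval *valid* whenever the test is stopped. They do not say whether the individuals enrolled so far were assigned *efficiently*.

Deep et al. (2024) characterize efficient assignment when the width $\epsilon$ is fixed beforehand. Their policy $\mathfrak P_1$ tracks the solution of a max-min problem that depends on $\epsilon$, and is asymptotically optimal as $\delta\to0$ under a quasi-concavity assumption. Their cheaper policy $\mathfrak P_2$ tracks Neyman's allocation and is optimal in the further limit $\epsilon\to0$. Both permit early stopping. This suggests a question: *can a single test be optimal for whichever width it is stopped at?*

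Assignments cannot be taken back. So the answer depends on whether the optimal design for a narrow interval contains the optimal design for a wider one. For Gaussian outcomes it does, since the optimal proportions do not depend on $\epsilon$. In general it need not. If one treatment has Poisson outcomes and the other Gaussian outcomes, a narrower interval can call for *fewer* observations of the Gaussian treatment. The same happens for two identical Bernoulli treatments at large widths.

Our main result rules this out for Poisson outcomes at all widths, and for non-degenerate outcomes in $[0,1]$ at all widths up to $1/5$, that is, $\pm10$ percentage points. The constant does not depend on the distributions. The result therefore covers rare conversions, where the optimal proportions vary greatly with $\epsilon$. For other exponential families it holds below a width that depends on the means.

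The proof leads to a greedy policy $\mathfrak P_G$, which assigns the treatment that reduces the current width fastest. Its index is read off the two endpoints of the current CI. It is asymptotically optimal at each of the above widths, and it solves no allocation problem.

The assignment rule of $\mathfrak P_G$ uses $\delta$ but not $\epsilon$, while that of $\mathfrak P_1$ uses $\epsilon$ but not $\delta$. We show that one of the two is needed. For Bernoulli outcomes, every rule that uses neither has a worst-case sample size ratio of at least $3/2$. Giving two thirds of the individuals to the noisier treatment attains $3/2$ in the limit of small widths, whereas the worst-case ratio of $\mathfrak P_2$ is infinite.

**Organization of the paper.** Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the lower bound and the policy $\mathfrak P_G$. Section 5 contains the structural result behind it and the counterexamples. Section 6 treats rules that know neither parameter, and Section 7 discusses limitations. Proofs are in the appendices.

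## 2. Related literature

Three lines of work are closest to ours.

**Fixed-Width Intervals for the ATE:** Chow & Robbins (1965) and, for two samples, Robbins et al. (1967) study the limit $\epsilon\to0$ with asymptotic coverage. Deep et al. (2024) fix $\epsilon$ and require finite-sample coverage. We use their model, their complexity $\ell^*$, and their estimation and stopping rules. Poiani et al. (2026), extending Degenne & Koolen (2019), give optimal policies for a larger class of problems with sub-Gaussian exponential families, without assuming a unique optimal design. Those policies also take $\epsilon$ as an input and solve the max-min problem. Deep et al. (2025) obtain optimal widths for a single mean, where there is no assignment to choose.

**Dynamic Sample Allocation:** Kadane (2005) asks for stratified sampling plans that have minimum variance wherever they are truncated, and constructs them greedily. See also Wright (2012) and Satsangi (2026). The idea of greedy, nested allocation comes from this literature, and the name "Alabama paradox" for a failure of nesting comes from apportionment (Balinski & Young, 1982). The objectives in these sampling problems are sums of convex functions of the individual counts. The optimal CI width is neither separable nor convex in general.

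**Pure Exploration in Bandits:** We borrow forced exploration from Garivier & Kaufmann (2016). Gradient-based sampling rules appear in Ménard (2019) and Wang et al. (2021), for one fixed concave objective. For $\epsilon$-best-arm identification, Zhao et al. (2023) and Jourdan et al. (2023) give error bounds that hold for all $\epsilon$ at once. The asymptotic optimality result of the latter requires the sampling rule to be tuned to $\epsilon$.

## 3. Model

Individuals arrive one at a time and receive treatment $A$ or $B$. Outcomes of treatment $k$ are i.i.d. with law $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2$. The ATE is $\Delta=\mu_A-\mu_B$. Both laws belong to one of the following known classes.

- A single-parameter exponential family $\mathcal S$ with open natural parameter space and interval of means $\mathcal I$.
- The class $\mathcal B$ of laws on $[0,1]$ other than point masses, with the weak topology and $\mathcal I=(0,1)$.

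A policy consists of an assignment rule, an almost surely finite stopping time $\tau$, and a reported interval. It has the *$(\epsilon,\delta)$-coverage guarantee* if, in every environment $\nu=(\nu_A,\nu_B)$, the interval has width at most $\epsilon$ and misses $\Delta$ with probability at most $\delta$. Write $N(n)=(N_A(n),N_B(n))$ for the counts at time $n$, and $L=\log(1/\delta)$.

Let $D_k(x)$ be the infimum of $KL(\nu_k,\kappa)$ over laws $\kappa$ in the class with mean $x$. It is jointly continuous in $(\nu_k,x)$, vanishes at $\mu_k$, and increases strictly to infinity towards either end of $\mathcal I$. A Bernoulli law has the same $D_k$ in the Bernoulli family as in $\mathcal B$, so our results for $\mathcal B$ also apply to that family.

A *design* is a vector $m=(m_A,m_B)\in[0,\infty)^2$ of sample counts in units of $L$. Its size is $|m|=m_A+m_B$. Its *width* $W(m)$ is the length of the range of $x_A-x_B$ over the region

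$$\{x\in\mathcal I^2:\ m_AD_A(x_A)+m_BD_B(x_B)\le1\}.\tag{1}$$

Let $\omega_k(m_k)$ be the length of $\{x:m_kD_k(x)\le1\}$, so that $W(m)\ge\omega_k(m_k)$.

The function $W$ is non-increasing in $m$. Making the inequality in (1) strict does not change it, so $W$ is lower semicontinuous in $(\nu,m)$. It is continuous where $m_A,m_B>0$, because there the regions stay locally in a compact subset of $\mathcal I^2$.

A design is *feasible* for $\epsilon$ if $W(m)\le\epsilon$. It is *optimal* if it is feasible and has the least possible size, which we denote by $c^*(\epsilon)$. The design $c\,(w,1-w)$ is feasible exactly when the infimum below is at least $1/c$ for some $z$. Hence

$$\frac1{c^*(\epsilon)}=\sup_{w\in[0,1],\,z}\ \inf_{x_A-x_B\notin[z,z+\epsilon]}\big[wD_A(x_A)+(1-w)D_B(x_B)\big],$$

which is the quantity $\ell^*$ of Deep et al. (2024).

## 4. Lower bound and an asymptotically optimal policy for all widths

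### 4.1. Lower bound

The inequality below is essentially known (Deep et al., 2024; Poiani et al., 2026). We also need its equality case, and we impose no stability condition on the policy.

**Theorem 4.1.** *Policies with the $(\epsilon,\delta)$-coverage guarantee satisfy*
$$\liminf_{\delta\to0}\ \mathbb E_\nu[\tau]/L\ge c^*(\epsilon).$$
*If $\mathbb E_\nu[\tau]/L\to c^*(\epsilon)$, then the distance from $N(\tau)/L$ to the set of optimal designs tends to zero in probability.*

Suppose that one assignment rule, combined with two stopping rules, is asymptotically optimal at two widths. The count vectors at the two stopping times are coordinatewise ordered. By Theorem 4.1, *the two widths must then have coordinatewise ordered optimal designs.*

### 4.2. The greedy policy $\mathfrak P_G$

We first fix a burn-in level $b(\nu_k)$, continuous in $\nu_k$.

- For Poisson laws, and Gaussian laws with known variance, $b=0$.
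- For $\mathcal B$ and the Bernoulli family, $b$ solves $\omega_k(b)=1/5$.
- For any other $\mathcal S$, $b$ is a positive continuous function such that $D_k''>0$ and $D_kD_k''\le(D_k')^2$ on $\{D_k\le1/b\}$.

The last choice is possible because $D_k''\to1/\sigma_k^2$ and $D_kD_k''/(D_k')^2\to1/2$ as $x\to\mu_k$, locally uniformly in $\mu_k$.

**Definition 4.2.** Let $Q(\nu)=\{m:m_A>b(\nu_A),\ m_B>b(\nu_B)\}$. A width is *admissible* for $\nu$ if all its optimal designs lie in $Q(\nu)$.

**Proposition 4.3.** *The following widths are admissible:*

a) *every $\epsilon>0$, for Poisson or Gaussian outcomes;*

b) *every $\epsilon\le1/5$, for all $\nu_A,\nu_B\in\mathcal B$;*

c) *every $\epsilon\le\min_k\omega_k(b(\nu_k))$, for any other $\mathcal S$.*

For $m\in Q(\nu)$, both divergences are strictly convex and differentiable on the region (1), with $D_k'(\mu_k)=0$. So $x_A-x_B$ has a unique maximizer $x^+$ and a unique minimizer $x^-$ there, with $x_k^\pm\ne\mu_k$. The Lagrange multipliers $\theta^\pm>0$ are continuous in $m$ and satisfy

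$$\theta^\pm m_k\,|D_k'(x_k^\pm)|=1,\qquad k\in\{A,B\}.\tag{2}$$

By the envelope theorem, the marginal reduction in width from treatment $k$ is

$$I_k(m):=-\frac{\partial W}{\partial m_k}=\theta^+D_k(x_k^+)+\theta^-D_k(x_k^-)>0.\tag{3}$$

Let $\hat\nu_k(n)$ be the empirical law (for $\mathcal B$) or the member of $\mathcal S$ matching the sample mean. Hats denote quantities computed from these estimates. We use a positive threshold $\beta(n,\delta)$, non-decreasing in $n$, such that under every assignment rule

$$\mathbb P_\nu\Big(\exists n:\sum_kN_k(n)\hat D_k(\mu_k)>\beta(n,\delta)\Big)\le\delta,\qquad \beta(n,\delta)\le(1+o(1))L+C\log(1+n).\tag{4}$$

Here $C$ is a constant and $o(1)$ depends only on $\delta$. For $\mathcal B$ one may take $\beta=L+2\log(1+n)+2$ (Agrawal, 2022, Theorem 5.18). For $\mathcal S$, such thresholds are given by Kaufmann & Koolen (2021).

Put $m(n)=N(n)/\beta(n,\delta)$. The policy $\mathfrak P_G$ is as follows.

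1. **Assignment rule:**
   - (i) If $\min_kN_k(n)\le\sqrt n$, or an estimate is degenerate (outside the class), assign the less used treatment.
   - (ii) Otherwise, if $m_k(n)\le b(\hat\nu_k(n))$ for some $k$, assign such a $k$.
   - (iii) Otherwise, assign a treatment with the largest index $\hat I_k(m(n))$.
2. **Estimation rule:** Report the range of $x_A-x_B$ over the region (1), computed with $\hat D_k$ and $m(n)$.
3. **Stopping rule:** For a desired width $\epsilon$, stop at the first time $\tau_{\epsilon,\delta}$ at which this interval has width at most $\epsilon$.

Only the stopping rule involves $\epsilon$.

**Theorem 4.4. (Simultaneous asymptotic optimality of $\mathfrak P_G$)** *The intervals of $\mathfrak P_G$ form a $(1-\delta)$-confidence sequence for $\Delta$. For every $\epsilon$, stopping at $\tau_{\epsilon,\delta}$ gives the $(\epsilon,\delta)$-coverage guarantee. For every $\nu$ and every admissible $\epsilon$,*
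$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau_{\epsilon,\delta}]}{\log(1/\delta)}=c^*(\epsilon).$$

*Remark 4.5.* Replace steps (ii) and (iii) by the rule that assigns a minimizer of $N_k(n)/\hat m_k^*$, where $\hat m^*$ is an estimated optimal design for a given $\epsilon$. The proof of Theorem 4.4 applies unchanged at that $\epsilon$. This gives an optimal assignment rule that uses $\epsilon$ but not $\delta$.

## 5. Insights from the lower bound: when are optimal designs nested?

Theorem 4.4 rests on the following result. Part (a) says that a treatment which is no more valuable at the margin than the other becomes strictly less valuable when it gains samples or the other loses them.

**Theorem 5.1.**

a) **(Single crossing)** *Let $m\ne m'$ lie in $Q(\nu)$, with $m_A'\ge m_A$ and $m_B'\le m_B$. If $I_A(m)\le I_B(m)$, then $I_A(m')<I_B(m')$. The same holds with $A$ and $B$ exchanged.*

b) **(Nesting)** *Each admissible $\epsilon$ has a unique optimal design $m^*(\nu,\epsilon)$. Both its coordinates increase strictly as $\epsilon$ decreases through admissible widths.*

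c) **(Continuity)** *If $\epsilon$ is admissible for $\nu$, then it is admissible near $\nu$, and $m^*(\cdot,\epsilon)$ is continuous at $\nu$.*

The difficulty arises when a coordinate of $x^+$ or $x^-$ is close to the boundary of $\mathcal I$. That endpoint's contribution to $W$ can then be non-convex. We show that where the two indices are equal, the other endpoint compensates. Such compensation is not automatic.

**Proposition 5.2. (Alabama paradox)** *In each case below there are two widths with no coordinatewise ordered pair of optimal designs. Hence no assignment rule is asymptotically optimal at both.*

a) *Both treatments are Bernoulli($p$) with $p$ small enough. The widths are $2-e^{-5/6}\approx1.57$ and $2-2/e\approx1.26$.*

b) *Treatment $A$ is Poisson with mean $1$, and $B$ is Gaussian with a small enough known variance. Each $D_k$ is computed in its own family.*

Deep et al. (2024) derive uniqueness and continuity of the optimal design from their Assumption 4.5. Let $T(w,z)$ be the minimum of $wD_A(x_A)+(1-w)D_B(x_B)$ subject to $x_A-x_B=z$. The assumption is that, for all means, $\min\{T(w,z),T(w,z+\epsilon)\}$ is strictly quasi-concave on $(0,1)\times(\Delta-\epsilon,\Delta)$. They prove it for Gaussian outcomes and support it numerically for other families. Theorem 5.1 could not have been obtained by verifying it.

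**Proposition 5.3.** *For the Bernoulli family, this assumption fails at every $\epsilon\in(0,1)$.*

## 6. Assignment rules that know neither $\epsilon$ nor $\delta$

Call an assignment rule *parameter-free* if it depends on neither $\epsilon$ nor $\delta$. It may be randomized, and the stopping and estimation rules may use both parameters. Uniform assignment and the rule of $\mathfrak P_2$ are examples. Define
$$\rho(\nu,\epsilon)=\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{c^*(\epsilon)\log(1/\delta)}.$$
Deep et al. (2024) show that uniform assignment achieves $\rho\le2$.

The *two-to-one rule* assigns a treatment with $N_k(n)\le n/3$ if there is one. Otherwise it assigns a treatment whose empirical law has the largest variance.

**Theorem 6.1.** *Consider Bernoulli outcomes.*

a) *For every parameter-free assignment rule, all stopping and estimation rules giving the $(\epsilon,\delta)$-coverage guarantee, and every $\bar\epsilon>0$,*
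$$\sup_\nu\ \sup_{\epsilon\le\bar\epsilon}\ \rho(\nu,\epsilon)\ge3/2.$$
*For the assignment rule of $\mathfrak P_2$, this supremum is infinite.*

b) *With the estimation and stopping rules of $\mathfrak P_G$, the two-to-one rule satisfies*
$$\sup_\nu\rho(\nu,\epsilon)\le3/2+O(\epsilon^{1/4})\quad\text{as }\epsilon\to0.$$

Part (a) is consistent with the optimality of $\mathfrak P_2$ for fixed $\nu$ as $\epsilon\to0$. It shows that this optimality is not uniform over rare outcomes.

## 7. Limitations and future research directions

We have not found the largest constant that can replace $1/5$. Proposition 5.2 shows that some restriction on the width is necessary. For exponential families other than the Gaussian, Poisson and Bernoulli families, our guaranteed range of widths depends on the means. The lower bound $3/2$ carries over to $\mathcal B$, but we prove the matching upper bound only for Bernoulli outcomes. All optimality statements are first-order as $\delta\to0$, and we have not studied performance at moderate $\delta$.

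## A. Proofs of results in Section 4

**Proof of Theorem 4.1:** We first show, by a standard change of measure, that

$$W(m)>\epsilon\quad\Longrightarrow\quad\mathbb P_\nu\big(N_A(\tau)\le m_AL,\ N_B(\tau)\le m_BL\big)\to0.\tag{5}$$

If $W(m)>\epsilon$, there are $\eta>0$ and two environments whose ATEs differ by more than $\epsilon$, each satisfying $\sum_km_kKL(\nu_k,\nu'_k)\le1-2\eta$. The reported interval misses at least one of these two ATEs.

Fix one of the environments, $\nu'$, with ATE $\Delta'$. Let $\Lambda$ be the log-likelihood ratio of $\nu$ to $\nu'$ at time $\tau$. Apply the strong law to the running maximum of each treatment's log-likelihood ratio. It shows that the event in (5) and $\{\Lambda>(1-\eta)L\}$ occur together with vanishing probability. Also,
$$\mathbb P_\nu\big(\Delta'\text{ is missed},\ \Lambda\le(1-\eta)L\big)\le e^{(1-\eta)L}\delta\to0.$$
This proves (5).

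By lower semicontinuity, a compact set of infeasible designs is covered by finitely many boxes $[0,m_A]\times[0,m_B]$ with $W(m)>\epsilon$. So $N(\tau)/L$ avoids any such set with probability tending to one. The sets $\{|m|\le c^*-\eta\}$ give the lower bound.

If $\mathbb E_\nu[\tau]/L\to c^*$, it follows that $\tau/L\to c^*$ in probability. For an open neighbourhood $O$ of the optimal designs, the compact set $\{|m|\le c^*+\eta\}\setminus O$ is infeasible for small $\eta$. The second claim follows. □

**Proof of Proposition 4.3:** For (a), $W(m)=\infty$ if a coordinate of $m$ is zero. For (b) and (c), note that $W(m)>\omega_A(m_A)$ when $m_A,m_B>0$. Indeed, moving $x_B$ away from $\mu_B$ by $t$ costs $o(t)$ in (1), and this is recovered by moving $x_A$ inwards by $o(t)$. By monotonicity, $m_A\le b(\nu_A)$ implies $W(m)>\omega_A(b(\nu_A))\ge\epsilon$. The same holds for $B$. □

**Proof of Theorem 4.4:** Outside the event in (4), the point $(\mu_A,\mu_B)$ lies in every estimated region. This gives the confidence sequence.

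Step (i) ensures that
$$\min_kN_k(n)\ge j\quad\text{for all }n\ge j^2+2j.\tag{6}$$
Indeed, from time $j^2$ on, the less used treatment is assigned as long as its count is below $j$, and this can happen at most $2j$ times. So the estimates converge, both coordinates of $m(n)$ diverge, and the width tends to zero almost surely. This gives the coverage guarantee.

The key observation is the following. *Suppose that $\epsilon$ is admissible for $\hat\nu(n)$, with optimal design $\hat m^*$, and that $n<\tau_{\epsilon,\delta}$. Then steps (ii) and (iii) can only assign a treatment with $m_k(n)<\hat m_k^*$.*

For step (ii), this holds because $\hat m^*\in Q(\hat\nu(n))$. For step (iii), suppose $m_A(n)\ge\hat m_A^*$. Since the width exceeds $\epsilon$, we have $m_B(n)<\hat m_B^*$. The two indices are equal at $\hat m^*$ by the first-order condition for optimality. Theorem 5.1(a), applied to $\hat\nu(n)$, then shows that $B$ is assigned. The other case is symmetric.

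Fix $\eta\in(0,1)$. By Theorem 5.1(c), there is a neighbourhood $\mathcal U$ of $\nu$ on which $\epsilon$ is admissible and $m_k^*(\cdot,\epsilon)\le m_k^*(\nu,\epsilon)+\eta$. Let $G$ be the least integer such that the estimates lie in $\mathcal U$ whenever each is built from at least $G$ initial outcomes of its treatment. The Chernoff bound for $\mathcal S$, or the Dvoretzky–Kiefer–Wolfowitz inequality for $\mathcal B$, gives $G$ exponential tails. Its law does not depend on $\delta$.

Put $n_0=G^2+2G$. By (6) and the observation, at a time $n\in[n_0,\tau_{\epsilon,\delta})$ treatment $k$ is assigned only if $N_k(n)\le\sqrt n$ or $N_k(n)\le(m_k^*+\eta)\beta(n,\delta)$. Summing the resulting bounds on the two counts gives
$$n\le(c^*+2\eta)\beta(n,\delta)+2\sqrt n+2n_0+2\qquad\text{for }n\le\tau_{\epsilon,\delta}.$$
By (4), there is a constant $C_\eta$ such that
$$(1-\eta)\tau_{\epsilon,\delta}\le(c^*+2\eta)(1+o(1))L+2n_0+C_\eta.$$
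Take expectations, and let $\delta\to0$ and then $\eta\to0$. Theorem 4.1 gives the matching lower bound. □

## B. Proofs of results in Section 5

On either side of $\mu_k$, regard $D_k$ as a function of $s=1/|D_k'|$, and define
$$q=-s\frac{dD_k}{ds}=\frac{(D_k')^2}{D_k''},\qquad\gamma=\frac{D_k}{q}.$$
By (2), the value of $s$ at $x_k^\pm$ is $s_k^\pm=\theta^\pm m_k$. Write $D_k^\pm,q_k^\pm,\gamma_k^\pm$ for the corresponding values. Put
$$a^\pm=\frac{\theta^\pm}{\theta^++\theta^-},\qquad r_k=(\theta^++\theta^-)m_k,$$
so that $s_k^\pm=a^\pm r_k$. The following lemma is proved in Appendix D.

**Lemma B.1.** *For Poisson outcomes or the class $\mathcal B$, for $m\in Q(\nu)$ and each treatment $k$:*

*(P1) $r_k\ge4/5$.*

*(P2) $\gamma_k^\pm\le\frac12+\frac1{3s_k^\pm}$ and $\gamma_k^\pm\le\frac16+\frac5{12a^\pm}$.*

*(P3) If $s_k^+-s_k^-\ge4/3$, then $D_k^+<D_k^-$. The same holds with the signs exchanged.*

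For $\mathcal B$, the map $s\mapsto D_k$ is continuous, and is continuously differentiable except at one point at most on each side. Moreover $q\le1$. At an exceptional point, $q$ may denote any limit of local averages of $q$. By continuity, (P2) holds for all such limits, so they are positive.

**Proof of Theorem 5.1(a):** Label the treatments $1,2$ in either order. It suffices to show that, at any $m\in Q(\nu)$ with $I_1=I_2$, every limit of difference quotients of $I_2-I_1$ in $m_1$ is positive. Then, along each coordinate line in $Q(\nu)$, the continuous function $I_2-I_1$ crosses zero at most once, in the required direction. Changing the two coordinates one after the other gives the claim.

*Step 1: the derivative.* Fix one endpoint and drop its sign. Differentiate $\sum_km_kD_k=1$ in $m_1$, using $dD_k=-q_k\,d\log(\theta m_k)$. This gives
$$\frac{\partial\log\theta}{\partial m_1}=\frac{D_1-q_1}{Z},\qquad Z=m_1q_1+m_2q_2.$$
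Hence $\partial(\theta D_2-\theta D_1)/\partial m_1=\theta S/m_1$, where
$$S=q_1-\frac{m_1(q_1-D_1)^2}{Z}+\frac{m_1(q_1-D_1)(q_2-D_2)}{Z}.$$
At exceptional points, the same identities hold for limits of difference quotients, along any subsequence on which the averages of $q$ converge.

Put $\pi=m_2q_2/Z\in(0,1)$. Then
$$S=\pi q_1+(1-\pi)D_1(2-\gamma_1)+\Xi,$$
where the cross term has the two forms
$$\Xi=(1-\pi)(1-\gamma_1)(q_2-D_2)=\pi\frac{m_1}{m_2}(q_1-D_1)(1-\gamma_2).$$
Since $q_1=D_1/\gamma_1\ge D_1(2-\gamma_1)$, we obtain

$$S\ge D_1(2-\gamma_1)\ge D_1\qquad\text{if }\gamma_1,\gamma_2\le1,\tag{7}$$

$$S\ge D_1-D_2\qquad\text{if }\gamma_1\le1,\tag{8}$$

$$S\ge D_1\min\Big\{2-\gamma_1,\ 1-\frac{r_1+r_2}{r_2}\Big(1-\frac1{\gamma_1}\Big)\Big\}\qquad\text{if }\gamma_1>1.\tag{9}$$

For (9), use the second form of $\Xi$ and $1-\gamma_2\le1$.

We must show that $\Phi:=|m|(a^+S^++a^-S^-)$ is positive. For Gaussian outcomes $\gamma=1/2$, and for the families in Proposition 4.3(c) the choice of $b$ gives $\gamma\le1$. In these cases (7) finishes the proof. It remains to treat Poisson outcomes and $\mathcal B$.

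*Step 2: consequences of equal indices.* Put $d_k^\pm=|m|D_k^\pm$. By (3), $\sum_km_kI_k=\theta^++\theta^-$. So $I_1=I_2$ and the constraint in (1) give

$$a^+d_k^++a^-d_k^-=1,\qquad r_1d_1^\pm+r_2d_2^\pm=r_1+r_2.\tag{10}$$

Rename the endpoints if necessary so that $a:=a^-\le1/2$. By (P2), $\gamma_1^+,\gamma_2^+\le1$, so (7) applies to $S^+$. If $\gamma_1^-\le1$, then (8) and (10) give
$$\Phi\ge1-a\,d_2^-=a^+d_2^+>0.$$
From now on assume $\gamma_1^->1$.

*Step 3: we claim that*
$$d_1^++d_1^-<22/5.\tag{11}$$
By (10), $a(d_1^++d_1^-)\le1$, which proves (11) when $a>5/22$. Suppose $a\le5/22$. Again by (10),
$$d_1^++d_1^-=2+\frac{(1-2a)(d_1^--1)}{1-a}.$$
So we may assume $d_1^->1$. Then (10) gives $d_2^-<1<d_2^+$, and (P3) forces $(1-2a)r_2<4/3$. Also $d_1^--1<r_2/r_1\le5r_2/4$, by (10) and (P1). Therefore
$$d_1^++d_1^-<2+\frac53\cdot\frac{22}{17}<\frac{22}5.$$

*Step 4: conclusion.* Apply (9) to $S^-$. If the first term attains the minimum, then (7), (P2), (10) and (11) give
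$$\Phi\ge\sum_\pm a^\pm d_1^\pm(2-\gamma_1^\pm)\ge\frac{11}6-\frac5{12}(d_1^++d_1^-)>0.$$

Otherwise, put $s=s_1^-=ar_1$. By (P2),
$$s\Big(1-\frac1{\gamma_1^-}\Big)\le\frac{s(2-3s)}{2+3s}\le\frac18,$$
where the last inequality is $24s^2-13s+2\ge0$. Hence
$$\Phi\ge1-\frac18\Big(\frac{d_1^-}{r_1}+\frac{d_1^-}{r_2}\Big).$$
By (11) and (P1), $d_1^-/r_1<11/2$. By (10) and (P1), $d_1^-/r_2<1/r_1+1/r_2\le5/2$. So $\Phi>0$. □

**Proof of Theorem 5.1(b) and (c):** Optimal designs exist by lower semicontinuity. One that lies in $Q(\nu)$ satisfies $W=\epsilon$ and $I_A=I_B$. By (a), two distinct designs in $Q(\nu)$ with equal indices are strictly ordered in both coordinates. By (3), the larger has strictly smaller width. This proves (b).

For (c), let $\nu^j\to\nu$ and let $m^j$ be any optimal design for $\nu^j$. For each $\eta>0$, the design $(1+\eta)m^*(\nu,\epsilon)$ is eventually feasible for $\nu^j$. So $\limsup|m^j|\le c^*(\epsilon)$. Every limit point of $m^j$ is feasible for $\nu$ by lower semicontinuity, and hence equals $m^*(\nu,\epsilon)$. Since $b$ is continuous, $m^j\in Q(\nu^j)$ eventually. □

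**Proof of Proposition 5.2:** (a) As $p\to0$, the largest upward deviation allowed by $D_k\le u$ tends to $1-e^{-u}$. The convergence is uniform in $u\in[0,\infty]$, by monotonicity. Downward deviations are at most $p$. So $W$ converges uniformly to
$$W_0(m)=2-F(m_A)-F(m_B),\qquad F(t)=e^{-1/t},\quad F(0)=0.$$
Since $W_0$ decreases strictly along rays, limit points of optimal designs are optimal for $W_0$.

The ratio $F(t)/t$ increases on $(0,1]$ and has its unique maximum $1/e$ at $t=1$. So $(1,1)$ is the unique optimal design for $W_0$ at width $2-2/e$.

At width $2-e^{-5/6}$, the design $(6/5,0)$ is feasible. Consider a design with $|m|\le6/5$ and $m_B\le m_A\le1$. It has $m_B\le3/5$, so
$$F(m_A)+F(m_B)\le0.368\,m_A+0.315\,m_B\le0.431<e^{-5/6},$$
and it is infeasible. Every optimal design at this width therefore has one coordinate strictly above $1$ and the other strictly below $1$. By compactness, the optimal designs for the two widths remain unordered for small $p$.

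(b) Let $\sigma^2$ be the variance of $B$. Fix $c>0$, and let $m$ minimize $W$ subject to $|m|=c$. These minimizers are the optimal designs for the width they attain. Both divergences are strictly convex, so (2) and (3) hold, and $I_A=I_B=(\theta^++\theta^-)/c$. Since $D_B^\pm=\sigma^2/(2(\theta^\pm m_B)^2)$, we get
$$m_B^2=\frac{\sigma^2c}{2\theta^+\theta^-}.$$

The width depends on $B$ only through $v=\sigma^2/m_B$. It is continuous and strictly increasing in $v$, and equals $\omega_A(m_A)$ at $v=0$. Comparison with the design $(c-\sigma,\sigma)$ shows that $m_A\to c$ and $v\to0$ as $\sigma\to0$. So $x_A^-$ and $x_A^+$ converge to the roots $y<1<x$ of $t-1-\log t=1/c$. By (2),
$$\frac{m_B^2}{\sigma^2}\to\frac{c^3}2\Big(1-\frac1x\Big)\Big(\frac1y-1\Big).$$
As $c\to0$, we have $x\to\infty$ and $1/y\ge e^{1/c}$, so this limit diverges. Choose $c<c'$ such that the limit is larger at $c$. For small $\sigma$, the optimal designs of size $c$ use more of $B$ and less of $A$ than those of size $c'$. □

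**Proof of Proposition 5.3:** Take $\mu_A=p$, $\mu_B=1-3p$ and $z=-1+p\zeta$ with $\zeta\in(0,1)$. Then $z\in(\Delta-\epsilon,\Delta)$ when $4p<\epsilon$. The constraint defining $T(w,z)$ is $x_A+(1-x_B)=p\zeta$. Both summands are at most $p\zeta$, and both may be taken equal to $p\zeta/2$. So, uniformly in $w$, $\zeta$ and small $p$,
$$T(w,z)/p=(3-2w)\log(1/\zeta)+O(1).$$
At $(w,\zeta)=(1/4,e^{-3t})$ and at $(3/4,e^{-5t})$, the right side is $7.5t+O(1)$. At their midpoint it is $6t+O(1)$. Fix $t$ so large that the midpoint value is the smallest.

By Pinsker's inequality, $T(w,z+\epsilon)$ stays bounded away from zero at these three points as $p\to0$. So for small $p$ the minimum in the assumption equals $T(w,z)$ at all three, and quasi-concavity fails. □

## C. Proofs of results in Section 6

**Proof of Theorem 6.1(a):** Suppose that the supremum $R$ is finite. Let $T_k(j)\le\infty$ be the time of the $j$th assignment of treatment $k$ when the rule is run forever. Its law depends on neither $\epsilon$ nor $\delta$. We claim that, for $\epsilon\le\bar\epsilon$ and $u>0$,

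$$\omega_k(u)>\epsilon\quad\Longrightarrow\quad\liminf_{j\to\infty}\ \mathbb E_\nu\Big[\frac j{T_k(j)}\Big]\ge\frac u{R\,c^*(\epsilon)}.\tag{12}$$

Choose $\delta$ so that $uL=j$. For any $K$, apply (5) to the design with $k$th coordinate $u$ and other coordinate $K$. With Markov's inequality, it gives
$$\mathbb P_\nu(N_k(\tau)\le j)\le Rc^*/K+o(1).$$
So $\mathbb P_\nu(T_k(j)\le\tau)\to1$. The Cauchy–Schwarz inequality gives $\mathbb P_\nu(T_k(j)\le\tau)^2\le\mathbb E_\nu[\tau]\,\mathbb E_\nu[1/T_k(j)]$, which proves (12).

The finite times $T_k(j)$ are distinct positive integers, so
$$\sum_{j\le J}\Big(\frac1{T_A(j)}+\frac1{T_B(j)}\Big)\le1+\log(2J).$$
Take expectations and use (12). Whenever $\epsilon_1,\epsilon_2\le\bar\epsilon$, $\omega_A(u_1)>\epsilon_1$ and $\omega_B(u_2)>\epsilon_2$, we get

$$R\ge\frac{u_1}{c^*(\epsilon_1)}+\frac{u_2}{c^*(\epsilon_2)}.\tag{13}$$

Fix a small $\epsilon_1$, and take $\mu_A=p^2$ and $\mu_B=1-p$. Mixing $\nu_A$ with mass $1-e^{-1/u}$ at $0$ or at $1$ costs divergence at most $1/u$. So $\omega_A(u)\ge1-e^{-1/u}$, and we may take $u_1=(1-\epsilon_1)/\epsilon_1$. As $p\to0$, the width of the design $(1/\epsilon_1,1/\epsilon_1)$ tends to $2(1-e^{-\epsilon_1/2})<\epsilon_1$. So for small $p$, the first term in (13) is at least $(1-\epsilon_1)/2$.

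For fixed $p$, we have $\omega_B(u)^2\sim8\sigma_B^2/u$ as $u\to\infty$. Also $c^*(\epsilon_2)\sim8(\sigma_A+\sigma_B)^2/\epsilon_2^2$ as $\epsilon_2\to0$ (Deep et al., 2024, Theorem 5.3). So the second term in (13) can be brought arbitrarily close to $\sigma_B^2/(\sigma_A+\sigma_B)^2$. Letting $p\to0$ and then $\epsilon_1\to0$ gives $R\ge3/2$.

Under $\mathfrak P_2$, $j/T_A(j)\to\sigma_A/(\sigma_A+\sigma_B)$ almost surely (Deep et al., 2024, Lemma E.9). Bounded convergence and (12) give $R\ge(1-\epsilon_1)(\sigma_A+\sigma_B)/(2\sigma_A)$, which diverges as $p\to0$. □

The next proof and Appendix D use the function
$$f(t)=\frac t{1-t}+\log(1-t),\qquad t<1.$$
Since $f(0)=0$ and $f'(t)=t/(1-t)^2$, it increases with $|t|$ on each side of zero, and $f(-t)<f(t)$ for $t\in(0,1)$. A Poisson law with mean $\mu$ has $D=\mu f(1/s)$ above its mean, where $s>1$, and $D=\mu f(-1/s)$ below it.

**Proof of Theorem 6.1(b):** Assume $\sigma_A\le\sigma_B$. Put $v=(1/2,1)$ if $\sigma_A<\sigma_B$, and $v=(1/2,1/2)$ otherwise.

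The rule ensures $N_k(n)\ge(n-1)/3$. Suppose that $tv$ is feasible, and let $\eta>0$. Choose a neighbourhood $\mathcal U$ of $\nu$ on which $(t+\eta)v$ is feasible and any strict order of the variances persists. Define $G$ as in Appendix A and put $n_0=3G+1$. For $n\ge n_0$, the estimates lie in $\mathcal U$ and $N(n)\ge(2n/3-n_0-1)v$ coordinatewise. So the policy has stopped once $2n/3-n_0-1\ge(t+\eta)\beta(n,\delta)$, and (4) gives $\rho\le3t/(2c^*)$.

It remains to show that $tv$ is feasible for some $t\le(1+O(\epsilon^{1/4}))c^*$, uniformly in $\nu$. We use a comparison principle, with divergences set to $\infty$ outside their domains. The region of a feasible design lies within $\epsilon$ of the means in each coordinate. By convexity, the design stays feasible for any convex divergences that vanish at the means and are at least as large within $2\epsilon$ of them. For Bernoulli laws,

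$$D_k(x)=\int_{\mu_k}^x\frac{y-\mu_k}{y(1-y)}\,dy.\tag{14}$$

*Case 1: $\sigma_B^2\ge\sqrt\epsilon$.* By (14), within $2\epsilon$ of $\mu_k$ the function $D_k$ lies between the Gaussian divergences with variances $\sigma_k^2+2\epsilon$ and $(\sigma_k^2-2\epsilon)_+$. Gaussian divergences with variances $V_k$ give $W^2=8\sum_kV_k/m_k$. Therefore
$$c^*\ge8(\sigma_A+\sigma_B-\sqrt{8\epsilon})^2/\epsilon^2.$$
Since $\sum_k\sigma_k^2/v_k\le(\sigma_A+\sigma_B)^2$, the design $tv$ is feasible for $t=8[(\sigma_A+\sigma_B)^2+8\epsilon]/\epsilon^2$. Thus $t/c^*\le1+O(\epsilon^{1/4})$.

*Case 2: $\sigma_B^2<\sqrt\epsilon$.* Reflect outcomes if necessary, so that the means become $p_k=\min(\mu_k,1-\mu_k)$, with $p_A\le p_B<2\sqrt\epsilon$. The width becomes the length of the range of either $x_A+x_B$ or $x_A-x_B$.

By (14), within $2\epsilon$ of $p_k$ the divergence lies between the Poisson divergence and $(1-4\sqrt\epsilon)^{-1}$ times it. So an optimal design $m$ for the Poisson problem is feasible, and $|m|\le c^*/(1-4\sqrt\epsilon)$. It suffices to show that $p_A\le p_B$ implies $m_A\le m_B$. By symmetry this also gives $m_A=m_B$ when $p_A=p_B$, so that $m\le|m|v$ in all cases.

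For the sum, the first-order condition says that
$$p_k\Big[\theta^+f\Big(\frac1{\theta^+m_k}\Big)+\theta^-f\Big(\frac{-1}{\theta^-m_k}\Big)\Big]$$
is the same for both $k$. The bracket decreases strictly in $m_k$, so $m_A\le m_B$.

For the difference, consider a design $(u,u)$ and put $\lambda^\pm=1/(\theta^\pm u)$. Then
$$p_Af(\lambda^+)+p_Bf(-\lambda^+)=1/u=p_Af(-\lambda^-)+p_Bf(\lambda^-).$$
As $p_A\le p_B$, this forces $\lambda^-\le\lambda^+$. It follows that $\theta^+\le\theta^-$, $D_A^-\le D_B^+$ and $D_A^-\le1/(2u)$. Hence
$$I_A-I_B=\theta^+(1/u-2D_B^+)-\theta^-(1/u-2D_A^-)\le0.$$
By Theorem 5.1(a), $I_A<I_B$ whenever $m_A>m_B$. So the optimal design has $m_A\le m_B$. □

## D. Supporting estimates: proof of Lemma B.1

Fix a treatment and drop its index. One of $x^\pm$ lies above its mean and the other below.

### D.1. Two scalar inequalities

For $M\ge1$, put $\Gamma=1/6+M/3$. For $-1<V\le M-1$, Jensen's inequality gives

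$$V-\log(1+V)=\frac{V^2}2\int_0^1\frac{2t\,dt}{1+tV}\ge\frac{V^2}{2+4V/3}\ge\frac{V^2}{4\Gamma}.\tag{15}$$

To prove (P2), it is enough to show that $\gamma\le\Gamma$ for some $M$ with $M\le1+1/s$ and $M\le5/(4a)$, where $a=s/r$.

Next, $(t+4/3)(t+1/3)^2=t(t+1)^2+4/27$. So for $u>0$,
$$f\Big(\frac1{u+4/3}\Big)=\int_u^\infty\frac{dt}{t(t+1)^2+4/27}<\int_u^\infty\frac{dt}{t(t+1)^2}=f\Big(-\frac1u\Big).$$
Consequently, if $s'>0$ and $s-s'\ge4/3$, then

$$f(t/s)<f(-t/s')\qquad\text{for }t\in(-s',1],\ t\ne0.\tag{16}$$

For $t>0$, take $u=s'/t$ and note that $s/t\ge u+4/3$. For $t<0$, use $f(t/s)<f(|t|/s)<f(|t|/s')$.

### D.2. Poisson outcomes

Above the mean $s>1$, which gives (P1). Property (P3) is (16) with $t=1$ or $t=-1$.

For (P2), put $Y=\mu/x$ and $V=Y-1$. Then $q=\mu V^2/Y^2$. By (15) and the AM–GM inequality, whenever $Y\le M$,
$$\frac D\mu=\log Y-\frac VY\le\frac{V^2}Y-\frac{V^2}{4\Gamma}\le\Gamma\frac{V^2}{Y^2}.$$
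Above the mean, take $M=1$. Below it, take $M=Y=1+1/s$. This is at most $r/s=1/a$, because $r-s>1$.

### D.3. Bounded outcomes

We use the following facts (Honda & Takemura, 2010; see Deep et al., 2024, Appendix I.1). The function $D$ is strictly convex and differentiable. For $x>\mu$ and $X\sim\nu_k$,
$$D(x)=\mathbb E\log Y,\qquad Y=1+\lambda(x-X),\qquad\lambda=D'(x)\le\frac1{1-x}.$$
There is $x_0\in(\mu,1]$ such that:

- for $x<x_0$, $\lambda<1/(1-x)$ and $\mathbb E[1/Y]=1$;
- for $x\ge x_0$, $\lambda=1/(1-x)$ and $\mathbb E[1/Y]\le1$.

Points below the mean are handled by the reflection $X\mapsto1-X$.

For $x<x_0$, $Y$ is bounded away from zero. Implicit differentiation of $\mathbb E[1/Y]=1$ gives $q=\lambda^2/\lambda'=1-1/\mathbb E[Y^{-2}]$. For $x>x_0$ we have $q=1$.

Let $x>\mu>y$ be the two points $x^\pm$, with parameters $s$ and $s'$. Since $m\in Q(\nu)$, we have $x-y\le1/5$.

*Proof of (P1).* We have $s\ge1-x$ and $s'\ge y$. So $r=s+s'\ge4/5$.

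*Proof of (P2).* By reflection, it suffices to treat $x$. Here $Y\le M:=1+x/s\le1+1/s$. Since $x\le s'+1/5$, (P1) also gives
$$M\le\frac{r+1/5}s\le\frac{5r}{4s}.$$
Put $V=Y-1$. By (15) and the AM–GM inequality,
$$D\le\mathbb EV-\frac{\mathbb EV^2}{4\Gamma}\le\Gamma\,\frac{(\mathbb EV)^2}{\mathbb EV^2}.$$
It remains to bound the last ratio by $q$. This is immediate if $q=1$. Otherwise, put $h=1/\mathbb E[Y^{-2}]$. Since $\mathbb E[V/Y]=0$, the Cauchy–Schwarz inequality gives
$$(\mathbb EV)^2=\big(\mathbb E[V(1-h/Y)]\big)^2\le\mathbb EV^2\ \mathbb E(1-h/Y)^2=(1-h)\,\mathbb EV^2=q\,\mathbb EV^2.$$

*Proof of (P3).* By reflection, assume $s-s'\ge4/3$. Then $\lambda<1$, so $\mathbb E[1/Y]=1$. Let $g(z)=z-1-\log z$, so that $f(t)=g(1/(1-t))$. For every $h>0$,
$$\mathbb E\,g(h/Y)=g(h)+D(x)\ge D(x).$$
Choosing $h=(s+x-y)/s$ gives
$$D(x)\le\mathbb E\,f\Big(\frac{X-y}{s+x-y}\Big)\le\mathbb E\,f\Big(\frac{X-y}s\Big).$$

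Below the mean, $Y'=1+(X-y)/s'$ is almost surely positive and $\mathbb E[1/Y']\le1$. So
$$D(y)=\mathbb E\log Y'\ge\mathbb E\,g(1/Y')=\mathbb E\,f\Big(-\frac{X-y}{s'}\Big).$$
Since $X$ is not constant, (16) with $t=X-y$ gives $D(x)<D(y)$. □
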